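\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{An exact uniqueness criterion for a convex mean field game of controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the uniqueness results of Graber and Matter extend for first-order mean field games in which players interact through their mean control. Consider a convex Lagrangian that is independent of position and satisfies their structural condition in integrated form. We give a necessary and sufficient condition for it to have at most one equilibrium for all horizons, initial laws and strictly convex terminal costs. The structural condition alone suffices in dimension one, but not in dimension two. Uniqueness holds for every direct sum of copies of such a Lagrangian if and only if it is displacement monotone. For Cournot competition in $d$ markets, without absorption and with $P'(z)=-z^s$, no bound on the substitutability is needed if $|s|\le1$. If $1<|s|<2$, the sharp bound is asymptotic to an explicit constant times $d^{-(|s|-1)/(2-|s|)}$. For $d\ge2$ we also find the best constant in their theorem on position-dependent Lagrangians.
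\end{abstract}

\keywords{mean field games of controls, uniqueness, displacement monotonicity, Cournot competition}

\maketitle

\tableofcontents

\section{Introduction}

Mean field games, which go back to \cite{HMC,LL}, model Nash equilibria among a continuum of small players. In a mean field game of controls, the players react to what the others do as well as to where they are. A standard example is Cournot competition \cite{CS}, where a producer selling at rate $q$ receives the price $P(q+\eps Q)$. Here $Q$ is the mean production and $\eps$ measures how substitutable the goods are. For nonlinear $P$, the uniqueness theorems of \cite{GIN,GS} require $\eps$ to be small.

Equilibria are not unique in general \cite{BF}, and two conditions account for most of what is known on long horizons. One is Lasry--Lions monotonicity, applied to games of controls in \cite{CL,Kob}. The other is displacement monotonicity \cite{Ahu,GMMZ,MZ}. Jackson and M\'esz\'aros \cite{JM} recently solved the master equation for games of controls globally in time under either one. Building on \cite{GMes}, Graber and Matter \cite{GM} proposed to go beyond both conditions when the costs are convex and the interaction is through $Q$. They state uniqueness in every dimension in two cases. For a Lagrangian independent of position, they assume a one-sided bound on the derivative of the optimal control with respect to $Q$. For a Lagrangian depending on position, they assume $c^2>2M^2$, where $c$ is the modulus of convexity and $M$ bounds the mixed derivatives with $Q$.

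In this paper we find how far these results extend. Suppose first that the Lagrangian is independent of position and satisfies the one-sided bound, in the form of Assumption \ref{as:GM}. Displacement monotonicity says that a certain quadratic form in the perturbation of the controls is never negative \emph{on average}. We prove that uniqueness for all data holds if and only if this form is never negative \emph{for every player whose control is perturbed} (Theorem \ref{thm:criterion}). In dimension one the criterion is automatic, in agreement with \cite{GM}. In dimension two it can fail even for quadratic costs, so \cite[Theorem 2.13]{GM} needs a further hypothesis. Corollary \ref{cor:repair} supplies one.

The criterion shows that any gain over displacement monotonicity disappears when the game is copied. Let each player take part in $n$ copies of the game, linked only by a strictly convex terminal cost. Uniqueness holds for every $n$ if and only if the Lagrangian is displacement monotone (Theorem \ref{thm:copies}). Under uniform bounds on the Lagrangian, the same is true with Brownian noise (Theorem \ref{thm:noise}).

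For the demand curves $P'(z)=-z^s$, we compute how quickly the gain is lost (Theorem \ref{thm:cournot}). The range treated in \cite{GM} is one market, $-1<s<0$ and $\eps<2$. We prove uniqueness for any number of markets and every $\eps$ when $|s|\le1$. When $1<|s|<2$ and the number $d$ of markets is large, uniqueness for all data holds exactly for $\eps\le\eps_d$, where
\[
\lim_{d\to\infty}d^{|s|-1}\eps_d^{\,2-|s|}=
\begin{cases}8(2+s),&-2<s<-1,\\ 8(2+s)/(1+s)^2,&1<s<2.\end{cases}
\]
These last games are neither Lasry--Lions nor displacement monotone for any $\eps>0$. Finally, for Lagrangians depending on position we replace $c^2>2M^2$ by $c\ge\frac{1+\sqrt2}{2}M$, and show that this is optimal for $d\ge2$ (Theorem \ref{thm:x}).

Some of the ideas have finite-dimensional ancestors. Testing monotonicity one player at a time is the $P$-function property of Mor\'e and Rheinboldt \cite{MR}, a known sufficient condition for uniqueness in variational inequalities on product sets \cite[Section 3.5]{FP}. Converses obtained by varying the data are classical for linear complementarity problems \cite{STW} and for production economies \cite{Keh}. Markets linked through a joint cost appear in \cite{BGK}, and curvature conditions for uniqueness with finitely many players are given in \cite{ABH,ABJS}. In our setting the converse must be realized by a single terminal cost shared by all players. This leads us to pass from a pair of equilibria to an infinitesimal condition. To our knowledge the exact criterion, the converse to displacement monotonicity for direct sums, and the thresholds above are new.

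We describe the model next. Section \ref{sec:main} contains the general results, and Section \ref{sec:examples} applies them to examples, including those of \cite{GM}. As in that paper, there are no absorbing boundaries or state constraints. Throughout, uniqueness means that there is at most one equilibrium. Numbered references to \cite{GM} are to the arXiv version of October 2024.

\subsection{The Model}

Let $K\subset\R^d$ be a closed convex set of controls with nonempty interior $K^\circ$. The aggregate takes values in a set $K'$, which is either $K$ or $K^\circ$. The second choice allows prices that are infinite at zero production. Given $Q:[0,T]\to K'$, a player starting at $x_0$ minimizes
\begin{equation}\label{eq:cost}
\int_0^T L(q(t),Q(t))\dd t+g(x(T)),\qquad \dot x=-q,\quad q(t)\in K.
\end{equation}
With $H(p,Q)=\sup_{q\in K}(p\cdot q-L(q,Q))$, the corresponding system is
\begin{equation}
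\begin{gathered}
-\partial_tu+H(Du,Q)=0,\qquad \partial_tm-\nabla\cdot\big(m\,D_pH(Du,Q)\big)=0,\\
Q(t)=\int D_pH(Du,Q(t))\dd m(t),\qquad m(0)=m_0,\quad u(T)=g.
\end{gathered}
\end{equation}
Following \cite{GM}, we work with trajectories. The \emph{data} are a horizon $T>0$, a strictly convex $g\in C^1(\R^d)$ and a probability measure $m_0$. An \emph{equilibrium} is a $K$-valued function $q(t;x_0)$, integrable for $\mathrm{d}t\otimes m_0$, such that $Q(t)=\int q(t;x_0)\dd m_0(x_0)$ lies in $K'$ and, almost everywhere,
\begin{equation}\label{eq:EL}
q(t;x_0)\ \text{minimizes}\ v\mapsto L(v,Q(t))-p(x_0)\cdot v\ \text{on }K,\qquad
p(x_0)=Dg\Big(x_0-\int_0^Tq(t;x_0)\dd t\Big).
\end{equation}
This is the Euler--Lagrange condition for \eqref{eq:cost}, and by convexity it is sufficient for optimality. We identify equilibria that agree almost everywhere. We say that $L$ has the \emph{uniqueness property} if there is at most one equilibrium for every choice of data.

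\section{Characterization of Uniqueness}\label{sec:main}

\subsection{When the running cost is independent of $x$}

We write $S=D^2_{qq}L$ and $N=D^2_{qQ}L$, with $N_{ij}=\partial_{q_i}\partial_{Q_j}L$. Matrix inequalities are understood in the sense of quadratic forms.

\begin{assumption}\label{as:L}
For each $Q\in K'$, the function $L(\cdot,Q)$ is strictly convex and $C^1$ on $K$, and $D_qL$ is continuous on $K\times K'$. On $K^\circ\times K^\circ$, the function $L$ is smooth and $S>0$.
\end{assumption}

\begin{assumption}\label{as:GM}
Let $p\in\R^d$ and let $Q\ne Q'$ belong to $K'$. If $q$ and $q'$ minimize $v\mapsto L(v,Q)-p\cdot v$ and $v\mapsto L(v,Q')-p\cdot v$ on $K$, respectively, then
\[
(q-q')\cdot(Q-Q')<|Q-Q'|^2 .
\]
\end{assumption}

If $K=\R^d$ and $L$ is superlinear in $q$, the minimizer is a smooth function of $Q$ with derivative $-S^{-1}N$. Assumption \ref{as:GM} then follows by integration from $I+S^{-1}N>0$, which is \cite[Assumption 2.1]{GM} written in terms of $q=-\dot x$. We use it through the following version of \cite[Lemma 2.3]{GM}.

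\begin{lemma}\label{lem:const}
Under Assumptions \ref{as:L} and \ref{as:GM}, every equilibrium is independent of $t$.
\end{lemma}

\begin{proof}
Take two times $t,t'$ at which \eqref{eq:EL} holds for $m_0$-almost every $x_0$. If $Q(t)\ne Q(t')$, integrating Assumption \ref{as:GM} against $m_0$ gives $|Q(t)-Q(t')|^2<|Q(t)-Q(t')|^2$. So $Q$ is constant, and by strict convexity so is $q(\cdot\,;x_0)$.
\end{proof}

By a \emph{pair} we mean random vectors $V\in K^\circ$ and $Y\in\R^d$ that take finitely many values. One should think of $V$ as the control of a random player and of $Y$ as its perturbation. Set
\begin{equation}\label{eq:Z}
Z=Y\cdot S(V,\E V)\,Y+Y\cdot N(V,\E V)\,\E Y .
\end{equation}
Recall that $L$ is \emph{displacement monotone} if
\begin{equation}\label{eq:D}
\E\big[(D_qL(V,\E V)-D_qL(V',\E V'))\cdot(V-V')\big]\ge0
\end{equation}
for all $V,V'$ with values in compact subsets of $K^\circ$. By approximation it suffices to test finitely valued $V,V'$. Differentiating and integrating along $V+\theta Y$ then shows that \eqref{eq:D} holds if and only if $\E Z\ge0$ for every pair.

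\begin{definition}
An \emph{obstruction} is a pair such that $Y$ is not almost surely zero and $Z<0$ almost surely on the event $\{Y\neq0\}$.
\end{definition}

Since $S>0$, an obstruction has $\E Y\ne0$. We will also use an elementary fact: if $a\cdot b>0$, then
\begin{equation}\label{eq:G}
G=\frac{b\otimes b}{a\cdot b}+I-\frac{a\otimes a}{|a|^2}\quad\text{is symmetric and positive definite, and }Ga=b.
\end{equation}

\begin{proposition}\label{prop:extract}
Suppose Assumptions \ref{as:L} and \ref{as:GM} hold. If some data admit two equilibria, then $L$ has an obstruction.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to finitely many types.} By Lemma \ref{lem:const}, the equilibria are random vectors $V,V'$ on $(\R^d,m_0)$, with means $Q,Q'$. Adding the variational inequalities that express \eqref{eq:EL}, we get
\[
(D_qL(V,Q)-D_qL(V',Q'))\cdot(V-V')\le\big(Dg(x_0-TV)-Dg(x_0-TV')\big)\cdot(V-V').
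\]
As $g$ is strictly convex, it follows that
\begin{equation}\label{eq:finite}
(D_qL(V,Q)-D_qL(V',Q'))\cdot(V-V')<0\qquad\text{on }\{V\ne V'\}.
\end{equation}
This event has positive probability, so convexity of $L$ forces $Q\neq Q'$.

The mean of an integrable random vector lies in the convex hull of any set carrying its law. We may therefore replace $(V,V')$ by finitely valued vectors that have the same means and still satisfy \eqref{eq:finite}. Next we apply the map $v\mapsto(1-\delta)v+\delta q^\circ$ to $V,V',Q,Q'$, where $q^\circ\in K^\circ$. For small $\delta>0$ the finitely many strict inequalities persist, and all values now lie in $K^\circ$.

Let $(v_i,v_i')$, $1\le i\le l$, be the values with $v_i\ne v_i'$, and let $\mu_i$ be their probabilities. Let $\mu_0$ be the probability of $\{V=V'\}$, and let $w\in K^\circ$ be the mean of $V$ on that event. If $\mu_0=0$, take any $w\in K^\circ$.

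\emph{Step 2: an auxiliary game.} By \eqref{eq:finite} and \eqref{eq:G}, there is a quadratic polynomial $h_i$ with $D^2h_i>0$ and
\[
Dh_i(v_i)=-D_qL(v_i,Q),\qquad Dh_i(v_i')=-D_qL(v_i',Q').
\]
Choose a convex quadratic $e_i$ such that $\Omega_i=\{e_i<1\}$ is an ellipsoid containing $v_i$ and $v_i'$, with closure in $K^\circ$. Add to $h_i$ a barrier $\phi(e_i)$, where $\phi$ is smooth, convex and nondecreasing on $(-\infty,1)$, tends to $\infty$ at $1$, and vanishes near $e_i(v_i)$ and $e_i(v'_i)$.

For $R\in K^\circ$, let $r_i(R)$ be the minimizer of $L(\cdot,R)+h_i$ on $\Omega_i$. Then $r_i(Q)=v_i$ and $r_i(Q')=v_i'$. By the implicit function theorem $r_i$ is smooth, and
\begin{equation}\label{eq:Dr}
(S+D^2h_i)\,Dr_i(R)=-N\qquad\text{at }(r_i(R),R).
\end{equation}

\emph{Step 3: a homotopy.} For $\lambda\in[0,1]$ put
\[
F_\lambda(R)=(1-\lambda+\lambda\mu_0)\,w+\lambda\sum_{i=1}^l\mu_ir_i(R).
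\]
These maps take values in a fixed compact subset of $K^\circ$, so $\Gamma=\{(\lambda,R):F_\lambda(R)=R\}$ is compact. If $I-DF_\lambda(R)$ were invertible everywhere on $\Gamma$, the number of fixed points of $F_\lambda$ would be finite and locally constant in $\lambda$. But $F_0$ has one fixed point, while $F_1$ has at least the two fixed points $Q$ and $Q'$. Hence there are $(\lambda,R)\in\Gamma$ and $\xi\ne0$ with $DF_\lambda(R)\xi=\xi$.

Define a new pair by $(V,Y)=(r_i(R),Dr_i(R)\xi)$ with probability $\lambda\mu_i$, and $(V,Y)=(w,0)$ otherwise. Then $\E V=R$ and $\E Y=\xi$. On the $i$th event, \eqref{eq:Dr} gives $Z=-Y\cdot D^2h_i\,Y$. This pair is an obstruction.
\end{proof}

In the auxiliary game, each type has its own cost $h_i$. For the converse we need one terminal cost that serves all types.

\begin{proposition}\label{prop:build}
Suppose $L$ satisfies Assumption \ref{as:L} and has an obstruction. Let $T>0$.
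\begin{enumerate}
\item[(i)] There are a smooth, uniformly convex $g$, equal to $|x|^2/2$ outside a compact set, and a finitely supported $m_0$, for which the game has a continuum of equilibria.
\item[(ii)] For every $k$, there are such a $g$ and a smooth, compactly supported density $m_0$ for which the game has at least $k$ equilibria.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Q=\E V$, $\xi=\E Y\neq0$ and $Q_\theta=Q+\theta\xi$. For each $v$, the set
\[
\{y:\ y\cdot S(v,Q)y+y\cdot N(v,Q)\xi<0\}\cup\{0\}
\]
is convex, so we may replace $Y$ by $\E[Y\,|\,V]$. Thus $(V,Y)=(v_i,y_i)$ with probability $\mu_i>0$, where the $v_i$ are distinct and $y_1\ne0$. By strict convexity, the points $a_i=D_qL(v_i,Q)$ are distinct as well. Put $x_i=a_i+Tv_i$.

\emph{Step 1: the controls.} We choose smooth curves $v_i(\theta)$, for small $|\theta|$, with $v_i(0)=v_i$ and
\begin{equation}\label{eq:mean}
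\sum_i\mu_iv_i(\theta)=Q_\theta .
\end{equation}
If $y_i=0$, define $v_i(\theta)$ by the implicit function theorem from
\begin{equation}\label{eq:stiff}
D_qL(v_i(\theta),Q_\theta)=a_i-\Lambda T(v_i(\theta)-v_i),
\end{equation}
where $\Lambda>0$. Then $v_i'(0)=-(S+\Lambda TI)^{-1}N\xi\to0$ as $\Lambda\to\infty$. If $y_i\ne0$ and $i\neq1$, put $v_i(\theta)=v_i+\theta y_i$. Finally let \eqref{eq:mean} define $v_1(\theta)$, so that $v_1'(0)\to y_1$ as $\Lambda\to\infty$. Set
\[
\gamma_i(\theta)=x_i-Tv_i(\theta),\qquad p_i(\theta)=D_qL(v_i(\theta),Q_\theta).
\]
Then $\gamma_i(0)=p_i(0)=a_i$, and $\gamma_i'\cdot p_i'=-T\,v_i'\cdot(Sv_i'+N\xi)$. Because $(V,Y)$ is an obstruction, we can fix $\Lambda$ so large that
\begin{equation}\label{eq:pos}
\gamma_i'(0)\cdot p_i'(0)>0\qquad\text{whenever }y_i\ne0 .
\end{equation}

\emph{Step 2: local terminal costs.} We construct a smooth $g_i$ near $a_i$ with $D^2g_i(a_i)>0$ and $Dg_i(\gamma_i(\theta))=p_i(\theta)$ for small $|\theta|$. If $y_i=0$, then by \eqref{eq:stiff} we can take $g_i(x)=a_i\cdot x+\frac\Lambda2|x-a_i|^2$.

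If $y_i\neq0$, define $\theta(x)$ near $a_i$ by $(x-\gamma_i(\theta))\cdot\gamma_i'(0)=0$. Put $\rho(x)=x-\gamma_i(\theta(x))$ and
\[
g_i(x)=\int_0^{\theta(x)}p_i\cdot\gamma_i'\dd\theta+p_i(\theta(x))\cdot\rho(x)+\Lambda'|\rho(x)|^2 .
\]
Where $\rho=0$ we have $Dg_i=p_i(\theta)$, as required. Also $D^2g_i(a_i)=A+2\Lambda'\Pi$, where $A$ does not depend on $\Lambda'$ and $\Pi$ is the orthogonal projection onto $\gamma_i'(0)^\perp$. Differentiating $Dg_i(\gamma_i)=p_i$ and using \eqref{eq:pos} gives $\gamma_i'(0)\cdot A\gamma_i'(0)>0$. Hence $D^2g_i(a_i)>0$ when $\Lambda'$ is large.

\emph{Step 3: gluing.} Let $g_0(x)=|x|^2/2$. Since $Dg_i(a_i)=a_i=Dg_0(a_i)$, after adding a constant to $g_i$ we have $g_i-g_0=O(|x-a_i|^2)$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\delta>0$, the function $\chi_\delta(x)=\chi(\log|x|/\log\delta)$ equals $1$ for $|x|\le\delta^2$ and $0$ for $|x|\ge\delta$. It satisfies
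\[
|x|\,|D\chi_\delta|+|x|^2|D^2\chi_\delta|\le C/|\log\delta| .
\]
Put $g=g_0+\sum_i\chi_\delta(\cdot-a_i)(g_i-g_0)$. On the ball of radius $\delta$ about $a_i$, the Hessian $D^2g$ is a convex combination of $I$ and $D^2g_i$, up to an error $O(1/|\log\delta|)$. So $g$ is uniformly convex when $\delta$ is small.

For small $|\theta|$ we now have $D_qL(v_i(\theta),Q_\theta)=Dg(x_i-Tv_i(\theta))$, which is \eqref{eq:EL}. The $x_i$ are distinct, because the $v_i$ are distinct and the optimal control from a given point is unique. By \eqref{eq:mean}, each small $\theta$ gives an equilibrium for $m_0=\sum_i\mu_i\delta_{x_i}$, with aggregate $Q_\theta$. This proves (i).

\emph{Step 4: smooth densities.} Fix distinct small numbers $\theta_1,\dots,\theta_k$. Choose $\psi_j\in C_c^\infty(\R^d)$ equal to $1$ near $\gamma_1(\theta_j)$ and to $0$ near $\gamma_i(\theta_{j'})$ for all $(i,j')\ne(1,j)$. For small $\zeta_1,\dots,\zeta_k\in\R^d$, the function $g+\sum_j\psi_j(x)\,\zeta_j\cdot x$ is still uniformly convex. With this terminal cost and for $x$ near $x_i$, the optimal control against $Q_{\theta_j}$ is the solution $v=v_{ij}(x,\zeta_j)$ near $v_i(\theta_j)$ of
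\[
D_qL(v,Q_{\theta_j})=Dg(x-Tv)+\mathbf 1_{\{i=1\}}\zeta_j .
\]
This solution is smooth. It does not depend on $\zeta_j$ if $i\neq1$, and $D_\zeta v_{1j}=(S+TD^2g)^{-1}$ is invertible.

Let $U$ have a smooth, compactly supported density. The equation
\[
\sum_i\mu_i\,\E\,v_{ij}(x_i+hU,\zeta_j)=Q_{\theta_j}
\]
holds at $(h,\zeta_j)=(0,0)$. By the implicit function theorem it has a small solution $\zeta_j$ for each $j$ and all small $h>0$. This proves (ii) with $m_0=\sum_i\mu_i\operatorname{Law}(x_i+hU)$.
\end{proof}

The two propositions together give our criterion.

\begin{theorem}\label{thm:criterion}
Under Assumptions \ref{as:L} and \ref{as:GM}, $L$ has the uniqueness property if and only if it has no obstruction.
\end{theorem}

To rule out obstructions we use the next lemma. For symmetric $A>0$ write $|b|_A=(b\cdot Ab)^{1/2}$.

\begin{lemma}\label{lem:ellipse}
Let $A$ be symmetric and positive definite. If $y\cdot Ay+y\cdot b\le0$, then for every $\eta$,
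\[
2\,\eta\cdot y\le|\eta|_{A^{-1}}|b|_{A^{-1}}-\eta\cdot A^{-1}b .
\]
The conclusion is strict if the hypothesis is strict and $\eta\ne0$.
\end{lemma}

\begin{proof}
The hypothesis reads $|2y+A^{-1}b|_A\le|b|_{A^{-1}}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{corollary}\label{cor:repair}
Suppose Assumptions \ref{as:L} and \ref{as:GM} hold, and that on $K^\circ\times K^\circ$
\begin{equation}\label{eq:repair}
|\xi|_{S^{-1}}|N\xi|_{S^{-1}}-\xi\cdot S^{-1}N\xi\le2|\xi|^2\qquad\text{for all }\xi\in\R^d .
\end{equation}
Then $L$ has the uniqueness property. When $d=1$, condition \eqref{eq:repair} is automatic.
\end{corollary}

\begin{proof}
Let $(V,Y)$ be an obstruction and $\xi=\E Y\ne0$. Lemma \ref{lem:ellipse} with $\eta=\xi$ gives $\xi\cdot Y<|\xi|^2$ on $\{Y\ne0\}$, and this also holds on $\{Y=0\}$. Taking expectations gives a contradiction. When $d=1$, \eqref{eq:repair} says $-N/S\le1$, which is the limit of Assumption \ref{as:GM} as $Q'\to Q$.
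\end{proof}

\subsection{When the game is played in several copies}

For $n\ge1$ define a Lagrangian with control set $K^n$ by
\[
L^{\oplus n}(q,Q)=\sum_{j=1}^nL(q^j,Q^j).
\]
The copies interact only through the terminal cost on $\R^{nd}$. Assumptions \ref{as:L} and \ref{as:GM} pass from $L$ to $L^{\oplus n}$, and the form \eqref{eq:Z} for $L^{\oplus n}$ is the sum of the forms of the $n$ blocks. An obstruction for $L^{\oplus n}$ gives one for $L^{\oplus(n+1)}$, by leaving the last block unperturbed.

\begin{lemma}\label{lem:cyclic}
Let $L$ satisfy Assumption \ref{as:L}. Suppose $(V,Y)$ is drawn uniformly from a list $(v_1,y_1),\dots,(v_n,y_n)$, with repetitions allowed, and $\E Z<0$. Then $L^{\oplus n}$ has an obstruction.
\end{lemma}

\begin{proof}
Let $\iota$ be uniform on $\mathbb Z/n\mathbb Z$, and give block $j$ the value $(v_{\iota+j},y_{\iota+j})$. Every block has the law of $(V,Y)$. Whatever the value of $\iota$, each entry of the list occurs in exactly one block. So the form \eqref{eq:Z} for $L^{\oplus n}$ equals the constant $n\,\E Z<0$.
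\end{proof}

\begin{theorem}\label{thm:copies}
Under Assumptions \ref{as:L} and \ref{as:GM}, $L^{\oplus n}$ has the uniqueness property for every $n$ if and only if $L$ is displacement monotone. If $L$ is not displacement monotone, then $L^{\oplus n}$ has an obstruction for all large $n$.
\end{theorem}

\begin{proof}
If $L$ is displacement monotone, then $\E Z\ge0$ in each block, so $L^{\oplus n}$ has no obstruction. Otherwise some pair has $\E Z<0$. By continuity this remains true when its probabilities are rounded to multiples of $1/n$, for large $n$. Now apply Lemma \ref{lem:cyclic} and Theorem \ref{thm:criterion}.
\end{proof}

\begin{remark}\label{rem:LL}
Within this class, any sufficient condition for uniqueness that is preserved by direct sums therefore implies displacement monotonicity. For Lasry--Lions monotonicity the implication can be seen directly, by adding two tangent-plane inequalities for $L$ as in \cite[Remark 2.5]{LLLM}.
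\end{remark}

\subsection{When the dynamics are noisy}

Fix $\sigma>0$, and let $\mathrm dX_t=-q_t\dd t+\sigma\dd W_t$, where $W$ is a Brownian motion independent of $X_0\sim m_0$. Players minimize the expectation of \eqref{eq:cost} over square-integrable controls adapted to the filtration $(\mathcal F_t)$ of $(X_0,W)$. An equilibrium is a function $Q\in L^2(0,T;\R^d)$ whose optimal control satisfies $\E q_t=Q(t)$. In this subsection the data are a horizon $T$, a compactly supported $m_0$, and a smooth uniformly convex $g$ with bounded Hessian.

\begin{assumption}\label{as:unif}
We have $K=\R^d$, $L$ is smooth, $S$ and $N$ are bounded, and $S\ge cI$ and $I+S^{-1}N\ge cI$ for some $c>0$.
\end{assumption}

This implies Assumptions \ref{as:L} and \ref{as:GM}, and it passes to $L^{\oplus n}$. Let $\hat q(p,Q)$ be the solution of $D_qL(q,Q)=p$. The cost is uniformly convex in the control, so the optimal control is unique and is characterized by
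\begin{equation}\label{eq:SMP}
q_t=\hat q(p_t,Q(t)),\qquad p_t=\E[Dg(X_T)\,|\,\mathcal F_t].
\end{equation}
The function $\hat q$ is Lipschitz, and $R\mapsto R-\hat q(p,R)$ is strongly monotone, uniformly in $p$. So for an integrable random vector $p$, the equation $R=\E\,\hat q(p,R)$ has a unique solution $\mathcal R(p)$, and $\mathcal R$ is Lipschitz on $L^1$. The equilibrium condition is $Q(t)=\mathcal R(p_t)$.

\begin{theorem}\label{thm:noise}
Let $\sigma>0$ and let Assumption \ref{as:unif} hold. If $L$ has an obstruction, then for every $k$ there are data for which the noisy game has at least $k$ equilibria. The noisy game for $L^{\oplus n}$ has at most one equilibrium for all $n$ and all data if and only if $L$ is displacement monotone.
\end{theorem}

\begin{proof}
\emph{Step 1: the data.} Start from the construction in Proposition \ref{prop:build}(i), and fix distinct small $\theta_1,\dots,\theta_k$. Let $\bar g$ be the maximum of the tangent planes of $g$ at the points $\gamma_i(\theta_j)$, mollified at a small scale. It is convex, with bounded first and second derivatives. Since $g$ is strictly convex, there is $\rho>0$ such that $D\bar g=p_i(\theta_j)$ on the ball of radius $\rho$ about $\gamma_i(\theta_j)$.

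Let $\delta>0$ be small and $h=\delta^2$. We use the terminal cost $g^h=\bar g+h|x|^2/2$, the noise intensity $h$, and $X_0=x_\iota+hU$. Here $\iota=i$ with probability $\mu_i$, and $U$ is independent of $\iota$ with a smooth, compactly supported density. For small $h$, the index $\iota$ is a function of $X_0$. Constants below do not depend on $\delta$.

\emph{Step 2: a contraction.} Fix $j$, and let $B_j$ be the closed ball of radius $\delta$ about the constant $Q_{\theta_j}$ in $C([0,T];\R^d)$. Let $Q,Q'\in B_j$ have optimal states $X,X'$. By uniform convexity, the $L^2$ distance from any control to the optimal one is at most $c^{-1}$ times the norm of the gradient of the cost at that control. Against $Q$, this gradient is $O(\delta)$ at the constant control $v_\iota(\theta_j)$, and it is $O(\|Q-Q'\|_\infty)$ at the control that is optimal against $Q'$. Therefore
\[
\|X_T-\gamma_\iota(\theta_j)\|_{L^2}\le C\delta,\qquad\|X_T-X_T'\|_{L^2}\le C\|Q-Q'\|_\infty .
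\]
By Chebyshev's inequality, $D\bar g(X_T)=D\bar g(X_T')=p_\iota(\theta_j)$ outside an event of probability at most $C\delta^2$. With the Cauchy--Schwarz inequality, this gives
\[
\E|Dg^h(X_T)-p_\iota(\theta_j)|\le C\delta^2,\qquad
\E|Dg^h(X_T)-Dg^h(X_T')|\le C\delta\,\|Q-Q'\|_\infty .
\]
The same bounds hold for the conditional expectations in \eqref{eq:SMP}. Moreover $\mathcal R(p_\iota(\theta_j))=Q_{\theta_j}$ by \eqref{eq:mean}. So for small $\delta$, the map $Q\mapsto(\mathcal R(p_t))_t$ is a contraction of $B_j$ into itself. The balls $B_j$ are then disjoint, and we obtain $k$ equilibria.

To reach the given $\sigma$, replace $X_t$ by $\Lambda X_{t/\Lambda}$, $T$ by $\Lambda T$, and $g^h$ by $\Lambda g^h(\cdot/\Lambda)$. This multiplies the cost by $\Lambda$ and turns the noise intensity into $h\sqrt\Lambda$. Take $\Lambda=(\sigma/h)^2$.

\emph{Step 3: the equivalence.} Necessity of displacement monotonicity follows from the above and Theorem \ref{thm:copies}. Sufficiency is the usual argument. Inequality \eqref{eq:D} passes to $L^{\oplus n}$, and it extends to $L^2$ because $D_qL$ is Lipschitz. For two equilibria, \eqref{eq:SMP} then gives
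\[
0\le\E\int_0^T(p_t-p_t')\cdot(q_t-q_t')\dd t=-\E\big[(Dg(X_T)-Dg(X_T'))\cdot(X_T-X_T')\big].
\]
Hence $X_T=X_T'$, so $p_t=p_t'$ and $Q(t)=\mathcal R(p_t)=Q'(t)$.
\end{proof}

We do not claim that the absence of obstructions suffices for uniqueness when $\sigma>0$.

\subsection{When the running cost involves $x$}

We return to $\sigma=0$, take $K=\R^d$, and let $L=L(x,q,Q)$. An equilibrium now consists of $Q\in L^2(0,T;\R^d)$ and trajectories $x(\cdot\,;x_0)\in H^1$ starting at $x_0$, such that $q=-\dot x$ has mean $Q$ and
\begin{equation}\label{eq:ELx}
D_qL(x,q,Q)(t)=Dg(x(T))+\int_t^TD_xL(x,q,Q)\dd\tau .
\end{equation}

\begin{assumption}\label{as:x}
The function $g\in C^1$ is convex. The function $L$ is $C^2$, with $D^2_{(x,q)}L\ge cI$ for some $c>0$. The matrices $D^2_{qQ}L$ and $D^2_{xQ}L$ have operator norm at most $M$.
\end{assumption}

Uniqueness is obtained in \cite[Theorem 2.14]{GM} when $c^2>2M^2$. For $d\ge2$, the best constant in place of $2$ is $(3+2\sqrt2)/4\approx1.457$.

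\begin{theorem}\label{thm:x}
If Assumption \ref{as:x} holds with $c\ge\frac{1+\sqrt2}2M$, there is at most one equilibrium for every $T$ and $m_0$. If $d\ge2$ and $0<c<\frac{1+\sqrt2}2M$, there are $T$, $m_0$ and quadratic $L,g$ satisfying Assumption \ref{as:x}, with $D^2g>0$, that admit a continuum of equilibria.
\end{theorem}

\begin{proof}
Let $\beta=M/c$. The threshold is $\beta_*=2\sqrt2-2$, the positive root of $\beta+\beta^2/4=1$.

Uniqueness is a displacement monotonicity argument. Increasing $M$, we may assume $\beta=\beta_*$. Given two equilibria, let $y=x-x'$. Subtract the two equations \eqref{eq:ELx}, multiply by $q-q'=-\dot y$, and integrate. Since $y(0)=0$ and $g$ is convex, we get for $m_0$-almost every $x_0$
\[
\int_0^T\big(|y|^2+|\dot y|^2\big)\dd t\le\beta\int_0^T|Q-Q'|\,\big(|y|+|\dot y|\big)\dd t .
\]
In particular $y$ is bounded in $H^1$, uniformly in $x_0$. Let $a(t)$ and $b(t)$ be the norms of $y(t)$ and $\dot y(t)$ in $L^2(m_0)$. Then $|Q-Q'|\le b$, and integration against $m_0$ yields
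\[
0\ge\int_0^T\big(a^2+b^2-\beta b(a+b)\big)\dd t=\int_0^T\Big(a-\frac\beta2b\Big)^2\dd t .
\]
Thus $a(t)\le\int_0^tb=\frac2\beta\int_0^ta$, and Gronwall's inequality gives $a=0$.

For the counterexample we may decrease $M$ so that $\beta_*<\beta<1$. It suffices to treat $d=2$, since uncoupled coordinates can be added. Let $J$ be the rotation by $\pi/2$, which is multiplication by $i$ on $\R^2=\mathbb C$. Take $m_0=\delta_0$, $g(x)=\frac12x\cdot Gx$ and
\[
L(x,q,Q)=c\Big(\tfrac12|x|^2+\tfrac12|q|^2-\beta\,q\cdot Q+\beta\,x\cdot JQ\Big).
\]
With $Q=q=-\dot x$, the equilibrium conditions become
\[
(1-\beta)\ddot x=x-i\beta\dot x,\qquad x(0)=0,\qquad Gx(T)=-c(1-\beta)\dot x(T).
\]
Since $\beta>\beta_*$, the polynomial $(1-\beta)\omega^2-\beta\omega+1$ has real roots $\omega_1>\omega_2$. The function $x(t)=e^{-i\omega_1t}-e^{-i\omega_2t}$ satisfies the first two conditions, and $|x(t)|^2=2-2\cos((\omega_1-\omega_2)t)$. At $T=3\pi/(2(\omega_1-\omega_2))$ we have $x\cdot\dot x<0$, so \eqref{eq:G} provides $G>0$ satisfying the third. Every real multiple of $x$ is then an equilibrium.
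\end{proof}

\section{Counterexamples and Sharp Thresholds}\label{sec:examples}

We first show that Assumption \ref{as:GM} does not imply uniqueness in dimension two, however weakly the minimizer in \eqref{eq:EL} depends on $Q$.

\begin{example}\label{ex:quad}
Let $K=\R^2$, $\delta>0$, $\lambda>1$ and
\[
L(q,Q)=\tfrac12(q_1-\delta Q_2)^2+\tfrac{\lambda^2}2(q_2+\delta Q_1)^2 .
\]
Then $L$ satisfies Assumption \ref{as:unif} and $\|S^{-1}N\|=\delta$. If $\delta(\lambda^2-1)>2\lambda$, it does not have the uniqueness property.
\end{example}

Here $S=\operatorname{diag}(1,\lambda^2)$ and $S^{-1}N=\delta J$, so the symmetric part of $I+S^{-1}N$ is $I$. The constant $Y=(\lambda,-1)$ gives $Z=2\lambda^2-\delta\lambda(\lambda^2-1)<0$, which is an obstruction.

For an explicit instance, take $\delta=1$, $\lambda=3$, $T=1$ and $g(x)=\frac12x\cdot Gx$, where
\[
G=\begin{pmatrix}3&13\\13&57\end{pmatrix}>0,\qquad\text{so that}\qquad S+N+G=\begin{pmatrix}4&12\\22&66\end{pmatrix}.
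\]
The optimal control against a constant $Q$ is $(S+G)^{-1}(Gx_0-NQ)$. If $m_0$ has mean zero, the equilibrium condition is $(S+N+G)Q=0$, which holds for every multiple of $(3,-1)$.

\begin{remark}
These data satisfy the hypotheses of Theorems 2.6, 2.7 and 2.13 of \cite{GM}, which therefore do not hold as stated for $d\ge2$. The proof there passes from $D^2_{pQ}H>-I$ to $(I+TD^2_{pp}H\,D^2g)^{-1}D^2_{pQ}H>-I$. This step is valid for scalars, but not for general matrices.
\end{remark}

The remaining examples are direct sums of a one-dimensional Lagrangian. The following test produces their obstructions.

\begin{lemma}\label{lem:test}
Let $L$ be one-dimensional and satisfy Assumption \ref{as:L}. Let $v_1,\dots,v_d\in K^\circ$ have mean $\bar v$, and put $S_i=S(v_i,\bar v)$ and $N_i=N(v_i,\bar v)$. Then $L^{\oplus d}$ has an obstruction if
\begin{equation}\label{eq:test}
\Big(\sum_i\frac{N_i^2}{S_i}\Big)\Big(\sum_i\frac1{S_i}\Big)>\Big(2d+\sum_i\frac{N_i}{S_i}\Big)^2 .
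\end{equation}
\end{lemma}

\begin{proof}
Completing the squares shows that the minimum of $4\sum_i(S_iy_i^2+N_iy_i)$ subject to $\sum_iy_i=d$ is
\[
\Big(2d+\sum_i\frac{N_i}{S_i}\Big)^2\Big(\sum_i\frac1{S_i}\Big)^{-1}-\sum_i\frac{N_i^2}{S_i}<0 .
\]
Apply Lemma \ref{lem:cyclic} to the minimizer.
\end{proof}

Next we take the Lagrangian of \cite[Example 3.1]{GM}. For it, two copies already force displacement monotonicity.

\begin{example}
Let $K=\R$, $\eps>0$ and $L(q,Q)=\ell(q+\eps Q)$, where $\ell$ is smooth and $\ell''>0$. Put $\kappa=\sup\ell''/\inf\ell''\in[1,\infty]$. For each $d\ge2$, $L^{\oplus d}$ has the uniqueness property if and only if
\begin{equation}\label{eq:kappa}
\eps\big(\kappa^{1/2}+\kappa^{-1/2}-2\big)\le4 .
\end{equation}
If $\kappa<\infty$, the same threshold holds for the noisy game with any $\sigma>0$.
\end{example}

The minimizers in Assumption \ref{as:GM} satisfy $q-q'=-\eps(Q-Q')$, so that assumption holds. Also $N=\eps S$. For $d=2$, condition \eqref{eq:test} reads
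\[
\eps\big(\sqrt{S_1/S_2}+\sqrt{S_2/S_1}\big)>4+2\eps .
\]
The two numbers $v_i+\eps\bar v$ can be chosen freely, so this can be arranged whenever \eqref{eq:kappa} fails.

Conversely, assume \eqref{eq:kappa}. If $\E Y=0$ then $Z\geq0$, so take a pair with $\E Y=1$. By the Cauchy--Schwarz inequality,
\[
4\,\E Z=\E\big[S(2Y+\eps)^2\big]-\eps^2\E S\ge\frac{(2+\eps)^2-\eps^2\,\E S\;\E S^{-1}}{\E S^{-1}} .
\]
Kantorovich's inequality $\E S\;\E S^{-1}\le\frac14(\kappa^{1/2}+\kappa^{-1/2})^2$ shows that the right side is nonnegative. So $L$ is displacement monotone. Theorems \ref{thm:criterion}, \ref{thm:copies} and \ref{thm:noise} now give the claims.

We conclude with Cournot competition, where the threshold does depend on the number of copies. Let $s>-2$, $\eps>0$, $K=[0,\infty)$ and
\begin{equation}\label{eq:cournot}
L(q,Q)=-qP(q+\eps Q),\qquad P'(z)=-z^s .
\end{equation}
We take $K'=K$ if $s>-1$. If $s\le-1$, the price is infinite at zero and we take $K'=K^\circ$. The Lagrangian $L^{\oplus d}$ describes producers who sell $d$ goods in separate markets and value their remaining stocks jointly. With $z=q+\eps Q$ and $\alpha=q/z$, which lies in $[0,1)$ when $Q>0$, we have
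\begin{equation}\label{eq:SN}
D_qL=-P(z)+qz^s,\qquad S=z^s(2+s\alpha),\qquad N=\eps z^s(1+s\alpha).
\end{equation}
So Assumption \ref{as:L} holds. Assumption \ref{as:GM} holds provided
\begin{equation}\label{eq:prudence}
s\ge-\frac{2+\eps}{1+\eps}.
\end{equation}
Indeed, \eqref{eq:prudence} gives $S+N>0$ for $Q>0$. If $q-q'\ge Q-Q'>0$, move from $(q',Q')$ to $(q,Q)$ first in the direction $(1,1)$ and then in the direction $(1,0)$. This shows $D_qL(q,Q)>D_qL(q',Q')$. But for minimizers with $q>0$ we have $D_qL(q,Q)=p\le D_qL(q',Q')$, a contradiction. Note that \eqref{eq:prudence} holds for all $\eps$ if $s\ge-1$, and for small $\eps$ otherwise.

\begin{theorem}\label{thm:cournot}
Let $L$ be given by \eqref{eq:cournot}, with $s>-2$. For each $d\geq 1$ there is $\eps_d=\eps_d(s)\in[0,\infty]$ with the following properties. If $\eps>\eps_d$, then $L^{\oplus d}$ has an obstruction, so Proposition \ref{prop:build} applies. If $\eps\le\eps_d$ and \eqref{eq:prudence} holds, then $L^{\oplus d}$ has the uniqueness property. Moreover:
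\begin{enumerate}
\item[(i)] If $|s|\le1$, then $L$ is displacement monotone for every $\eps$, and $\eps_d=\infty$ for every $d$.
\item[(ii)] If $1<|s|<2$, then $\eps_d>0$ for every $d$, and
\[
\lim_{d\to\infty}d^{|s|-1}\eps_d^{\,2-|s|}=C_s:=
\begin{cases}8(2+s),&-2<s<-1,\\ 8(2+s)/(1+s)^2,&1<s<2.\end{cases}
\]
\item[(iii)] If $s>2$ and $d\ge2$, or if $s=2$ and $d\ge5$, then $\eps_d=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the threshold exists.} The functions $S$ and $N$ are continuous for $q\ge0$, $Q>0$, and an obstruction involves finitely many strict inequalities. So when constructing one we may let components of $V$ vanish, provided all components of $\E V$ are positive. For the same reason, the set of $\eps$ for which $L^{\oplus d}$ has an obstruction is open.

Let $(V,Y)$ be an obstruction for $\eps$, and let $\eps'>\eps$. Keep $(V,Y)$ with probability $\eps/\eps'$, and replace it by $(0,0)$ otherwise. By \eqref{eq:SN}, $Z$ depends on $\eps$ and on the means only through $\eps\E V$ and $\eps\E Y$, and these products are unchanged. So the new pair is an obstruction for $\eps'$. The set of such $\eps$ is therefore an interval $(\eps_d,\infty)$, possibly empty. Theorem \ref{thm:criterion} gives the uniqueness assertion.

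\emph{Step 2: proof of (i).} Take a one-dimensional pair. If $\E Y=0$, then $Z\ge0$. Otherwise, by homogeneity we may assume $\E Y=1$ and $\eps\E V=1$. Then $z=1+V$ and $\alpha=1-1/z$. Put $h=N/\eps$, so that $S=h+z^s$. We claim that
\begin{equation}\label{eq:h}
(h-1)^2/S\le2(z-1).
\end{equation}
If $0\le s\le1$, then $1\le h\le z(1+\alpha)=2z-1$ and $S\ge h$, which gives \eqref{eq:h}. If $-1\le s\le0$, then $z^{-2}\le h\le1$ and $S\ge z^{-2}+z^{-1}$. The left side of \eqref{eq:h} is then at most $(z-1)(1-z^{-2})$, and the claim follows. Consequently
\[
Z=SY^2+\eps(h-1)Y+\eps Y\ge\eps Y-\frac{\eps^2(h-1)^2}{4S}\ge\eps Y-\frac{\eps^2}2V ,
\]
so $\E Z\ge\eps/2>0$. Thus $L$ is displacement monotone, and no $L^{\oplus d}$ has an obstruction.

\emph{Step 3: the lower bound in (ii).} Write $r=|s|\in(1,2)$. Let $(V,Y)$ be an obstruction for $L^{\oplus d}$, with $Q_i=\E V_i$ and $\xi_i=\E Y_i$. Markets with $\xi_i=0$ contribute nonnegative terms to $Z$, and we omit them from all sums. For the others put
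\[
U_i=\frac{Y_i}{\xi_i},\qquad w_i=Q_i^s\xi_i^2,\qquad z_i=\frac{V_i}{Q_i}+\eps,\qquad
S_i=S\Big(\frac{V_i}{Q_i},1\Big),\qquad N_i=N\Big(\frac{V_i}{Q_i},1\Big).
\]
Rescaling $Y$, we may assume $\sum_iw_i=1$. We have $\E U_i=1$ and $\E z_i=1+\eps$. Since $S$ and $N$ are homogeneous of degree $s$,
\[
\sum_iw_i(S_iU_i^2+N_iU_i)\le Z\le0\qquad\text{almost surely}.
\]
Lemma \ref{lem:ellipse}, with $A=\operatorname{diag}(w_iS_i)$, $b=(w_iN_i)$ and $\eta=(w_i)$, gives
\begin{equation}\label{eq:key}
2\sum_iw_iU_i\le\Big(\sum_i\frac{w_iN_i^2}{S_i}\Big)^{1/2}\Big(\sum_i\frac{w_i}{S_i}\Big)^{1/2}-\sum_i\frac{w_iN_i}{S_i}.
\end{equation}
If $s>1$, then \eqref{eq:SN} and $z_i\ge\eps$ give
\[
\frac{N_i^2}{S_i}\le\frac{(1+s)^2}{2+s}\,\eps^2z_i^r,\qquad\frac1{S_i}\le\frac1{2\eps^r},\qquad-\frac{N_i}{S_i}\le0 .
\]
If $s<-1$, we use $z_i=\eps/(1-\alpha)$, together with $|1-r\alpha|\le1$ and $2(1-\alpha)^r\le2-r\alpha$, to get
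\[
\frac{N_i^2}{S_i}=\eps^{2-r}\,\frac{(1-\alpha)^r(1-r\alpha)^2}{2-r\alpha}\le\frac{\eps^{2-r}}2,\qquad
\frac1{S_i}\le\frac{z_i^r}{2+s},\qquad-\frac{N_i}{S_i}\le\frac\eps{2-r}.
\]
In both cases \eqref{eq:key} becomes
\begin{equation}\label{eq:key2}
\sum_iw_iU_i\le\Big(\frac{\eps^{2-r}}{C_s}\sum_iw_iz_i^r\Big)^{1/2}+\frac\eps{2(2-r)} .
\end{equation}
Now use in turn $\|\cdot\|_{\ell^r}\le\|\cdot\|_{\ell^1}$, Jensen's inequality for the exponent $r/2<1$, and H\"older's inequality:
\[
\E\Big[\Big(\sum_iw_iz_i^r\Big)^{1/2}\Big]\le\E\Big[\Big(\sum_iw_i^{1/r}z_i\Big)^{r/2}\Big]
\le\Big((1+\eps)\sum_iw_i^{1/r}\Big)^{r/2}\le(1+\eps)^{r/2}d^{(r-1)/2}.
\]
Taking expectations in \eqref{eq:key2}, we conclude that an obstruction can exist only if
\begin{equation}\label{eq:necessary}
1\le\Big(\frac{(1+\eps)^r\,\eps^{2-r}d^{r-1}}{C_s}\Big)^{1/2}+\frac\eps{2(2-r)} .
\end{equation}
This fails for small $\eps$, so $\eps_d>0$. It also fails for large $d$ if $\eps^{2-r}d^{r-1}$ is held at a constant below $C_s$. Hence $\liminf_dd^{r-1}\eps_d^{2-r}\ge C_s$.

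\emph{Step 4: the upper bounds in (ii) and (iii).} We let each producer specialize in one market. That is, we apply Lemma \ref{lem:test} to the list $(d,0,\dots,0)$, whose mean is $1$. Let $S_0,N_0$ be the values at $(0,1)$ and $S_*,N_*$ the values at $(d,1)$. As $\eps\to0$, uniformly in $d$,
\[
S_0=2\eps^s,\qquad N_0=\eps^{1+s},\qquad S_*\sim(2+s)d^s,\qquad N_*\sim(1+s)\eps d^s .
\]
Since $N/S=O(\eps)$, the right side of \eqref{eq:test} is $(4+o(1))d^2$. If $s>1$, the left side is at least
\begin{equation}\label{eq:upper}
\frac{N_*^2}{S_*}\cdot\frac{d-1}{S_0}\sim\frac{(1+s)^2}{2(2+s)}\,\eps^{2-s}d^s(d-1).
\end{equation}
If $s<-1$, it is at least
\[
\frac{(d-1)N_0^2}{S_0}\cdot\frac1{S_*}\sim\frac1{2(2+s)}\,\eps^{2-|s|}d^{|s|}(d-1).
\]
For $r=|s|\in(1,2)$, both expressions equal $4C_s^{-1}\eps^{2-r}d^r(d-1)$. If $\eps^{2-r}d^{r-1}$ is held at a constant above $C_s$, then $\eps\to0$ as $d\to\infty$, and \eqref{eq:test} holds for large $d$. This completes the proof of (ii).

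For (iii), fix $d\ge2$ and let $\eps\to0$. If $s>2$, then \eqref{eq:upper} tends to infinity. If $s=2$, it tends to $\frac98d^2(d-1)$, which exceeds $4d^2$ when $d\ge5$. In both cases there are obstructions for arbitrarily small $\eps$.
\end{proof}

\begin{remark}
Part (i) covers \cite[Example 3.3]{GM} and removes the restriction $\eps<2$. It also shows that this example is displacement monotone, contrary to the claim made there. The computation in \cite{GM} replaces the expectation of a product by the product of expectations.

Examples of the kind sought in \cite{GM} do exist in the same family, for $1<|s|<2$. By part (ii), for each $\eps>0$ some $L^{\oplus d}$ has an obstruction, so $L$ is not displacement monotone. By Remark \ref{rem:LL}, it is not Lasry--Lions monotone either. Yet for each fixed $d$, the Lagrangian $L^{\oplus d}$ has the uniqueness property whenever \eqref{eq:prudence} holds and \eqref{eq:necessary} fails. This bound on $\eps$ does not depend on $T$, $g$ or $m_0$, and it is asymptotically sharp as $d\to\infty$.
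\end{remark}

\end{document}
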